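# The Optimal Recall Curve of Efficient Online Entity Resolution with Rare Duplicates, Assuming Planted Clique

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online entity resolution strategy reads noisy similarity scores, asks an oracle whether pairs of records match, and tries to raise its recall as early as possible. We study the best recall curve attainable in polynomial time when every question is counted. The $n$ records have independent scores drawn from two fixed distributions, a constant fraction of the records have no duplicate, and the budget is subquadratic.

We give an explicit curve in terms of the cluster sizes. A simple strategy, which knows neither the sizes nor the budget, follows this curve with constant slowdown. The slowdown is $1+o(1)$ when duplicates are a vanishing fraction of the records. Under the planted clique conjecture for polynomial-size circuits, no efficient strategy exceeds the curve by more than $o(1)$, apart from pairs in clusters of size near $\sqrt n$. If duplicates are rare and such pairs are negligible, this determines the optimal curve, including its constants.

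## 1. INTRODUCTION

Entity resolution (ER) groups the records of a data set by the entity they describe. When the decisions come from a costly oracle, the process may be stopped long before it ends. Firmani, Saha and Srivastava [4] therefore proposed to judge a strategy by its *progressive recall*, the area under the curve of recall against questions asked.

Their analysis compares strategies with an ideal one that already knows the clustering. This comparison degenerates once negative answers are counted, so their guarantees for progressive recall count only positive answers. The user, however, pays for both kinds. This leaves a basic question: *given noisy scores, what recall can an efficient strategy reach with $t$ questions, and which strategy reaches it?*

As an example, take $n$ records, among which $n^{0.55}$ entities have $n^{0.4}$ records each and all other records are unique. A pair gets a high score with probability $0.7$ if it matches and $0.05$ if it does not. Otherwise it gets a low score.

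The ideal strategy finds all matches with fewer than $n^{0.95}$ questions. So does a strategy with unlimited running time, because here the scores determine the clustering [3]. Asking the likeliest pairs first [17] takes $\Omega(n^{1.6})$ questions to reach any constant recall. We show that a polynomial-time strategy has expected recall

$$1-e^{-14x}+o(1)\qquad\text{after } x\,n^{1.2}\text{ questions},$$

where $14=0.7/0.05$. Under the planted clique conjecture, no polynomial-time strategy does better for any $x$.

### 1.1 Contributions

Throughout, the score distributions are fixed, there are $m=\Omega(n)$ singleton records, and the budget is $o(n^2)$.

First, we identify a recall curve $\Phi$ for an arbitrary list of cluster sizes. Clusters well above size $\sqrt n$ are resolved at the pace of the ideal strategy. A cluster of size $s$ well below $\sqrt n$ is resolved, essentially at once, after an exponential waiting time of rate $L\binom s2/\binom m2$. Here $L$ is the largest likelihood ratio of a single score. No other feature of the scores enters.

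Second, we give one strategy that follows $\Phi$ at all budgets simultaneously (Theorem 1). Its slowdown is constant, and tends to 1 when duplicates are rare. This result needs no complexity assumption.

Third, we prove under the planted clique conjecture that no efficient strategy exceeds $\Phi$, except on clusters of size near $\sqrt n$ (Theorem 2). This holds even if the strategy knows the cluster sizes and the budget. The conjecture only forbids almost perfect detection of a clique, whereas we need the leading constant of events of polynomially small probability. We bridge this gap by showing that the conjecture implies indistinguishability with small *relative* error (Theorem 3). We then show that negative answers do not speed up later discovery (Theorem 4).

### 1.2 Related Work

**Oracle strategies.** Wang et al. [17] and Vesdapunt et al. [16] introduced edge ordering and node ordering to reduce the total number of questions. Mazumdar and Saha analyzed these heuristics under general score distributions [12]. They also showed that $O(k^2\log n)$ questions recover $k$ clusters at constant noise [13]. That bound concerns complete recovery, and exceeds $n^2$ when there are $\Omega(n)$ singletons.

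**Progressive resolution.** The hybrid strategy of [4] combines estimated cluster sizes with scores averaged over a partial cluster. We borrow both ideas. Its stated guarantee is a factor $O(\sqrt n)$, counting positive questions only. Later work treats oracle errors [5] and blocking [6]. García-Soriano et al. [7] obtain worst-case additive guarantees for clustering on a budget without scores. We know of no earlier determination of an optimal recall curve with noisy scores.

**Planted cliques.** Kučera [11] used degrees to find large planted cliques. Kothari et al. [10] proved that exactly recovering many planted cliques is hard by revealing all cliques but one, and we reuse this step. Hirahara and Shimizu [9] developed embedding and shrinking reductions that amplify planted clique hardness. Nagda and Raghavendra [14] used vertex resampling and Fourier analysis to determine the best additive advantage of an efficient distinguisher. Section 3 builds on the methods of [9, 14]. What we add there is relative error for rare events, with a fixed clique size and with some clique vertices known.

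### 1.3 Outline

Section 2 gives the model and the main statements. Section 3 bounds what efficient computation can reveal about a question before it is asked. Section 4 describes the strategies, and Section 5 analyzes them.

## 2. PROBLEM FORMULATION

A set $V$ of $n$ records is partitioned uniformly at random into clusters $c_1,\dots,c_k$ of prescribed sizes $s_1\ge\dots\ge s_k$, with $s_1\ge2$. Two records *match* if they lie in one cluster. The set of matching pairs is $E^+$. The oracle reports correctly whether a given pair matches.

**Scores.** Given the clustering, each pair $e$ has an independent score $W_e$ in a finite set of buckets. Its distribution is $f_+$ if $e$ matches and $f_-$ otherwise. The distributions are distinct, rational and independent of $n$, and $f_-$ has full support. This is a bucketed form of the edge noise model of [4] with constant error rates, as in [13]. Put

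$$\ell(e)=\frac{f_+(W_e)}{f_-(W_e)},\qquad L=\max_x\frac{f_+(x)}{f_-(x)}>1 .$$

Fix a bucket attaining $L$, and call a pair *top* if its score lies in it. A matching pair is top with probability $p$, and any other pair with probability $q=p/L$.

**Cluster sizes.** Fix constants $\varepsilon\in(0,\frac12)$ and $\sigma>0$. We assume throughout that the number $m$ of singletons is at least $\sigma n$. A non-singleton cluster is

- *small* if its size is at most $n^{1/2-\varepsilon}$;
- *large* if its size is at least $n^{1/2+\varepsilon}$;
- *critical* otherwise.

Let $\mu m$ be the number of records in small or critical clusters, so that $\mu\le1/\sigma$. Let $\kappa$ be the fraction of $E^+$ that lies in critical clusters.

Asymptotic statements refer to arbitrary sequences of sizes, budgets and circuits, along any infinite set of values of $n$. Their error terms are therefore uniform, as one sees by making the worst choice for each $n$. We write "whp" for "with probability $1-o(1)$".

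### 2.1 Progressive Recall

Following [4], $\mathtt{recall}(t)$ is the fraction of $E^+$ connected by positive answers among the first $t$ questions. Progressive recall is $\mathtt{precall}(t)=\sum_{t'\le t}\mathtt{recall}(t')$.

The most that $t$ questions can yield in the large clusters is

$$\Psi(t)=\max\Big\{\sum_{c_i\text{ large}}\binom{x_i+1}{2}\ :\ x_i\in\{0,\dots,s_i-1\},\ \sum_i x_i\le t\Big\}.$$

By convexity, the maximum fills the clusters in order of size. Our curve is

$$\Phi(t)=\frac1{|E^+|}\Big(\Psi(t)+\sum_{c_i\text{ small}}\binom{s_i}2\big(1-e^{-\lambda_i(t)}\big)\Big),\qquad \lambda_i(t)=Lt\,\frac{\binom{s_i}2}{\binom m2}.$$

### 2.2 Oracle Problem

A strategy is *efficient* if its questions are computed by circuits of polynomial size from the scores, the earlier answers and a random string. The circuits may depend on the cluster sizes and the budget. We seek the largest expected recall of an efficient strategy.

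Let $G(N,\gamma)$ be the random graph with edge probability $\gamma$. Let $G(N,\gamma,s')$ be the same graph with a clique added on a uniformly random set of $s'$ vertices. We use the planted clique conjecture [2, 8] in its form for circuits.

**CONJECTURE PC($\gamma$).** *Let $\varepsilon'>0$ and $s'(N)\le N^{1/2-\varepsilon'}$. No family of randomized polynomial-size circuits, defined for infinitely many $N$, accepts $G(N,\gamma,s')$ with probability $1-o(1)$ and $G(N,\gamma)$ with probability $o(1)$.*

"Assume PC" means that PC($\gamma$) holds for some rational $\gamma\in(0,1/L]$. When $L\le2$, the case $\gamma=\frac12$ suffices.

The strategy $s_{\mathbf{seed}}$ in the next theorem is defined in Section 4.2. It runs in polynomial time and uses only $p$, $q$ and the set of top pairs.

**THEOREM 1.** *There is a constant $C=C(p,q,\sigma)$ such that, for every fixed $\delta>0$ and every $t=o(n^2)$, the strategy $s_{\mathbf{seed}}$ satisfies*
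$$\mathsf E\,\mathtt{recall}\big(\lceil(1+C\mu+\delta)t\rceil\big)\ge\Phi(t)-o(1).$$

**THEOREM 2.** *Assume PC. For every $t=o(n^2)$, every efficient strategy satisfies*
$$\mathsf E\,\mathtt{recall}(t)\le\Phi(t)+\kappa+o(1).$$

**COROLLARY 1.** *Assume PC, and let $\mu\to0$, $\kappa\to0$ and $t=o(n^2)$. Then $s_{\mathbf{seed}}$ has expected recall $\Phi(t')+o(1)$, uniformly over $t'\le t$. No efficient strategy improves on its expected recall at any such $t'$ by more than $o(1)$, or on its expected $\mathtt{precall}(t)$ by more than $o(t)$.*

## 3. BENEFIT OF QUESTIONS

The benefit of a question depends on the probability that its answer is positive. We show that, for a single small cluster, efficient computation cannot improve on the estimate given by the score of the pair itself. The same holds for any bounded set of records.

We begin with a lemma on random restrictions. Partition a vertex set into $T,V_1,V_2$, where $|T|\le r$ and parts may be empty. Let $\Gamma$ be the group of permutations that fix $T$ pointwise and preserve $V_1$ and $V_2$. Let $Z$ consist of independent Bernoulli($\gamma$) bits, indexed by a $\Gamma$-invariant set of pairs none of which lies inside $T$. Choose $U_i\subseteq V_i$ with $|U_i|\le n^{-\delta}|V_i|$, and put $U=T\cup U_1\cup U_2$.

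**LEMMA 1.** *Fix $\gamma$, $r$ and $c,\delta>0$. Let $f,g$ be functions of $Z$ with values in $[0,1]$, where $f$ depends only on pairs inside $U$. For uniformly random $\varphi\in\Gamma$,*
$$\big|\mathsf E[f(\varphi Z)g(Z)]-\mathsf Ef\,\mathsf Eg\big|\le o(1)\,\mathsf Ef\,\mathsf Eg+n^{-c}.$$

PROOF. If $\mathsf Ef$ or $\mathsf Eg$ is at most $n^{-c}$, both terms on the left lie in $[0,n^{-c}]$. So assume that both means exceed $n^{-c}$.

Use the orthonormal Fourier basis, indexed by sets $J$ of pairs. Let $v(J)$ count the vertices outside $T$ covered by $J$, so that $v(J)\ge1$ for $J\neq\emptyset$. Put $\bar f(Z)=\mathsf E_\varphi f(\varphi Z)$. Passing from $f$ to $\bar f$ averages the coefficients over each orbit $O$ of $\Gamma$. At most a fraction $n^{-\delta v(O)}$ of the orbit lies inside $U$, and $\hat f$ vanishes on the rest. By Cauchy–Schwarz,

$$\sum_{J\in O}\hat{\bar f}(J)^2=\frac1{|O|}\Big(\sum_{J\in O}\hat f(J)\Big)^2\le n^{-\delta v(O)}\sum_{J\in O}\hat f(J)^2 .$$

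Let $v_0=\lceil2c/\delta\rceil$ and $d=\binom{v_0+r}2$. If $|J|>d$, then $v(J)>v_0$. Splitting the expansion at degree $d$ gives

$$|\mathsf E[\bar fg]-\mathsf Ef\,\mathsf Eg|\le n^{-\delta/2}\|f^{\le d}\|_2\,\|g^{\le d}\|_2+n^{-c}.$$

For $a\ge2$, hypercontractivity gives $\|h\|_a\le C_0\|h\|_2$ for every $h$ of degree at most $d$, with $C_0=C_0(a,d,\gamma)$ [15, Chapter 10]. By Hölder's inequality,

$$\|f^{\le d}\|_2^2=\mathsf E[f\,f^{\le d}]\le(\mathsf Ef)^{1-1/a}\,C_0\|f^{\le d}\|_2 .$$

Thus $\|f^{\le d}\|_2\le C_0n^{c/a}\,\mathsf Ef$, and likewise for $g$. Taking $a\ge8c/\delta$ proves the lemma, with $C_0^2n^{-\delta/4}$ as the $o(1)$ term. □

Let $T$ be a set of $r\le s$ vertices. Let $P_T$ be the law of $G(n,\gamma)$ with a clique added on a uniformly random $s$-set containing $T$. Let $Q_T$ be its law with a clique added on $T$ alone. For a randomized circuit $f$, write $P_Tf$ and $Q_Tf$ for the acceptance probabilities. Rational coin biases can be simulated with exponentially small error, which we ignore.

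**THEOREM 3.** *Assume PC($\gamma$) for a rational $\gamma$, and fix an integer $r\ge0$ and $b,c,\eta>0$. For all large $n$, all $s$ with $r\le s\le n^{1/2-\varepsilon}$, and all circuits $f$ of size at most $n^b$,*
$$|P_Tf-Q_Tf|\le\eta\,Q_Tf+n^{-c}.$$

PROOF. We may take $c$ to be an integer. Suppose the claim fails for infinitely many $n$. Put $z=Q_Tf$ and $\tau=\eta z+n^{-c}$, so that $|P_Tf-z|>\tau$.

*Step 1: a test with very few false positives.* Let $n_0=\lfloor n^{1-\varepsilon}\rfloor$. Define $P^0_T$ and $Q^0_T$ as above on $n_0$ vertices, with the same $s$. Given a graph $Y$ on these vertices, add $n-n_0$ vertices with fresh Bernoulli($\gamma$) edges, permute the vertices outside $T$ at random, and run $f$. Let $F(Y)$ be the acceptance probability. Its mean is $z$ under $Q^0_T$ and $P_Tf$ under $P_T^0$. Since $|F-z|\le1$,

$$P^0_T(|F-z|>\tau/2)\ge\tau/2 .$$

Let $A$ be either $\{F>z+\tau/4\}$ or $\{F<z-\tau/4\}$. Apply Lemma 1 to the functions $1_A$ and $f$, with $V_2=\emptyset$ and $\delta=\varepsilon$. The random permutation can be moved from one function to the other, because the law of $Z$ is invariant. For every constant $c'$ we get

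$$Q^0_T(A)\,\tau/4\le o(1)\,Q_T^0(A)\,z+n^{-c-c'}.$$

As $\tau\ge\max(\eta z,n^{-c})$, this gives $Q^0_T(A)\le8n^{-c'}$ for large $n$.

Let the circuit $g$ estimate $F(Y)$ from $n^{2c+1}$ independent runs, and accept if the estimate differs from $z$ by more than $3\tau/8$. The accepting counts are built into the circuit. The estimate is within $\tau/8$ of $F(Y)$ except with probability $e^{-\Omega(n)}$. Hence $g$ has polynomial size, and

$$Q_T^0g=n^{-\omega(1)},\qquad P^0_Tg\ge n^{-c}/4 .$$

*Step 2: amplification.* Put

$$D=\lceil n^{\varepsilon/2}\rceil,\qquad N=r+D(n_0-r),\qquad s'=r+D(s-r).$$

For large $n$ we have $\sqrt n\le N\le n$ and $s'^2/N=O(n^{-\varepsilon/2})$, so $s'\le N^{1/2-\varepsilon/5}$.

Given a graph on $N$ vertices, perform $n^{c+2}$ trials for each ordered $r$-tuple that forms a clique. A trial appends $n_0-r$ random further vertices to the tuple, in random order, and runs $g$ on the induced graph with the tuple as $T$. Accept if any trial accepts. On $G(N,\gamma)$, the acceptance probability is at most $N^rn^{c+2}Q_T^0g=o(1)$.

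On $G(N,\gamma,s')$, condition on the planted set $K'$ and fix a tuple $T$ inside it. The number of further vertices of $K'$ in a trial is hypergeometric, with mode $s-r$. It therefore equals $s-r$ with probability at least $1/n$.

Let $h$ be the probability that a trial accepts, given this event and the input graph. Then $\mathsf Eh=P_T^0g\ge n^{-c}/4$. Moreover, $h$ is an average of the form $\bar f$ in Lemma 1. Here $V_1=K'\setminus T$, the set $V_2$ is the complement of $K'$, we have $|U_i|=|V_i|/D$, and $Z$ consists of the pairs not inside $K'$. For $A=\{h<\mathsf Eh/2\}$, the lemma gives

$$\Pr(A)\,\mathsf Eh/2\le o(1)\Pr(A)\,\mathsf Eh+n^{-c-1},$$

so $\Pr(A)=o(1)$. For every input outside $A$, each trial for $T$ accepts independently with probability at least $n^{-c-1}/8$. Thus some trial accepts whp, contradicting PC($\gamma$). □

We return to scores. In the *single-cluster model* $P$, a uniformly random set $K$ of $s\le n^{1/2-\varepsilon}$ records is a cluster and all other records are singletons. Under $Q$, all scores are independent with law $f_-$. Put

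$$\ell(T)=\prod_{e\subseteq T}\ell(e),\qquad \pi_j=\binom sj\Big/\binom nj .$$

**LEMMA 2.** *Assume PC and fix $r,b,c$. For each set $T$ of at most $r$ records, let $a_T(W)\in[0,n^b]$ be a rational number computed by a circuit of size at most $n^b$. Then*
$$\mathsf E_P\sum_Ta_T\,1(T\subseteq K)=(1+o(1))\,\mathsf E_Q\sum_T\pi_{|T|}\,\ell(T)\,a_T+O(n^{-c}).$$

PROOF. Terms with $|T|>s$ vanish on both sides. Turn a graph into scores by drawing from $f_+$ on edges and from $(f_--\gamma f_+)/(1-\gamma)$ on non-edges. The latter is a distribution because $\gamma\le1/L$.

This map sends $P_T$ to $P(\,\cdot\mid T\subseteq K)$. It sends $Q_T$ to the law with density $\ell(T)$ relative to $Q$. Apply Theorem 3, with exponent $b+r+c$, to the circuit that performs the map and accepts with probability $a_T/n^b$. Multiply by $n^b\pi_{|T|}$ and sum over $T$. Since $\eta$ is arbitrary, the claim follows. □

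In particular, an efficiently chosen pair matches with probability at most $(1+o(1))L\pi_2$.

## 4. ORACLE STRATEGIES

To *test* a pair means to infer its label by transitivity if possible, and to ask the oracle otherwise. Testing asks at most $s_i-1$ positive questions in cluster $c_i$.

### 4.1 Prior Strategies

Edge ordering [17] tests pairs in non-increasing order of $\ell$, with ties broken at random. It is slow because it does not follow up a positive answer.

**PROPOSITION 1.** *If $t=o(n^2/s_1)$, edge ordering has $\mathsf E\,\mathtt{recall}(t)=o(1)$.*

PROOF. We may assume $t\to\infty$. Break ties by independent uniform stamps in $[0,1]$, and put $x=2t/\big(q\binom m2\big)=o(1/s_1)$. Whp more than $t$ top pairs of singletons have stamp at most $x$, and none of these can be inferred. So the first $t$ questions have stamps at most $x$. Two given matching records are joined within their cluster by a path of pairs with such stamps with probability at most $\sum_{j\ge1}s_1^{j-1}x^j=o(1)$. □

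### 4.2 A Strategy for Progressive Recall

Our strategy finds a seed in a cluster and then grows it. Growth is a single pass in which a record is tested only if its scores to the part already found are high on average. This is a form of the aggregated benefit of [4].

**Algorithm 1** `grow(S)`, where $S$ is one record or a matching pair.

```
1: fix u ∈ S
2: for v ∈ V \ S, in uniformly random order, do
3:     if at least (p+q)|S|/2 pairs between v and S are top then
4:         if test(u,v) is positive then S ← S ∪ {v}
```

Let $\deg(v)$ count the top pairs containing $v$, and put

$$\hat s(v)=1+\frac{\deg(v)-q(n-1)}{p-q},\qquad R=\sqrt n\log n .$$

The mean of $\hat s(v)$ is the size of the cluster of $v$.

**Algorithm 2** $s_{\mathbf{seed}}$.

```
1: for v with ŝ(v) ≥ R, in non-increasing order of ŝ, do
2:     if v has no known match then grow({v})
3: V0 ← {v : ŝ(v) < R}
4: repeat n² times, provided V0 contains a top pair
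5:     e ← a uniformly random top pair inside V0
6:     if test(e) is positive then grow(e)
7: test all remaining pairs
```

Lines 1–2 are the *first phase*. One execution of lines 5–6 is a *probe*. The set $S$ is local to a call, so the tests made by a call do not depend on earlier calls.

**LEMMA 3.** *Fix the clustering and a start set in a cluster of size $s\ge2$. Let $\mathrm{mis}$ count the members that* `grow` *leaves out, and let $\mathrm{neg}$ count its negative tests. Then:*

a. *$\mathsf E\,z^{\mathrm{mis}}=O(1)$ for a constant $z>1$;*

b. *$\mathsf E\,\mathrm{neg}=O(n/s)$;*

c. *with probability $1-n^{-\omega(1)}$, we have $\mathrm{mis}\le\log^2n$ and $\mathrm{neg}\le(n/s)\log^3n$.*

PROOF. Let $\alpha=(p-q)^2/2$. When $v$ is scanned, the call has not yet read the scores between $v$ and $S$. Suppose $|S|=j$. By Hoeffding's inequality, a member is skipped with probability $\beta_j\le e^{-\alpha j}$, and a non-member is tested with probability at most $e^{-\alpha j}$.

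(a) The numbers of members skipped at the successive sizes $j$ are dominated by independent geometric variables. For $z=e^{\alpha/2}$,
$$\mathsf E\,z^{\mathrm{mis}}\le\prod_{j\ge1}\frac{1-\beta_j}{1-z\beta_j}=O(1).$$

(b) Condition on the scores inside the cluster and on the relative order of its members. The scanned members divide the order into at least $s/2$ gaps, and a non-member is equally likely to fall in each gap. At most $1+\mathrm{mis}$ gaps have $|S|=j$. Hence
$$\mathsf E\,\mathrm{neg}\le\frac{2n}s\,\mathsf E(1+\mathrm{mis})\sum_{j\ge1} e^{-\alpha j}=O(n/s).$$

(c) The first bound follows from (a). The second is trivial if $(n/s)\log^3n\ge n-2$. Otherwise, a hypergeometric tail bound shows that the first $\lfloor(n/s)\log^3n\rfloor$ positions contain at least $2\log^2n$ members, except with probability $n^{-\omega(1)}$. From then on $|S|\ge\log^2n$. The probability that any non-member is tested while $S$ is this large is at most $ne^{-\alpha\log^2n}$. □

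## 5. ANALYSIS OF STRATEGIES

### 5.1 Attaining the Curve

Fix the clustering, and draw in advance a scanning order for each possible call `grow({v})`. By Hoeffding's inequality and a union bound, the following event $\mathcal G$ holds whp:

- every $\hat s(v)$ is within $R/2$ of the size of the cluster of $v$;
- the bounds of Lemma 3(c) hold for every non-singleton start $v$.

**LEMMA 4.** *On $\mathcal G$, the first phase starts calls only in clusters of size at least $R/2$, and asks $O(n\log^3n)$ questions. For every $t$, it finds at least $\Psi(t)-o(|E^+|)$ matching pairs within its first $(1+o(1))t$ questions.*

PROOF. The first claim is immediate. After the first call in a cluster of size $s$, at most $\log^2n$ of its records lack a known match. So the cluster has at most $1+\log^2n$ calls, which ask $O((n/s)\log^5n)$ negative questions in all. There are at most $2n/R$ such clusters, which gives the bound $O(n\log^3n)$.

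Clusters are first visited in order of their largest estimate $\hat s$. The $j$-th largest of these values is within $R/2$ of $s_j$. So if $c_j$ is large, there is a $j$-th visited cluster, and its size is within $R$ of $s_j$. Put $\xi=n^{-\varepsilon/2}$. For large $n$, the calls in that cluster ask at most $(1+\xi)s_j$ questions in total, at most $\xi s_j$ of them negative. Its first call receives at least $(1-\xi)s_j$ positive answers, all incident to one record.

We may assume that a large cluster exists and that $t\le\sum_{c_i\text{ large}}(s_i-1)$, since $\Psi$ is constant afterwards. If $t<\sqrt\xi\,s_1$, then $\Psi(t)\le t^2=o(|E^+|)$.

Otherwise write $t=\sum_{i<j}(s_i-1)+x$, with $c_j$ large and $0\le x\le s_j-1$. Within

$$(1+\xi)\sum_{i<j}s_i+x+\xi s_j=(1+o(1))t$$

questions, the first calls in the first $j-1$ visited clusters are complete, and the first call in the $j$-th has at least $x-\xi s_j$ positive answers. The number of pairs found is at least $\Psi(t)-O(\xi\sum_{i\le j}s_i^2)$, which is $\Psi(t)-o(|E^+|)$. □

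On $\mathcal G$, the set $V_0$ contains all singletons and small clusters, and is disjoint from the large clusters. Let $A$ be the number of top pairs inside $V_0$. It lies between the number among the $m$ singletons and the number among the $(1+\mu)m$ records outside large clusters. The latter records span only $o(n^2)$ matching pairs. Hence whp

$$(1-o(1))\,q\binom m2\le A\le(1+o(1))(1+\mu)^2q\binom m2. \tag{1}$$

**LEMMA 5.** *Let $n^{1+\varepsilon}\le t=o(n^2)$ and $\tau=\lceil(1+\mu)^2t\rceil$. Whp the strategy completes $\tau$ probes within $(1+C\mu+o(1))t$ questions, where $C=C(p,q,\sigma)$.*

PROOF. For each small or critical cluster put
$$Y_i=\sum_{e\subseteq c_i}\mathsf E[\mathrm{neg}_e\mid W],$$
where $\mathrm{neg}_e$ refers to the call `grow(e)`. Let $Y=\sum_iY_i$. By Lemma 3(b), $\mathsf EY=O(\mu mn)$. By Lemma 3(c) and Cauchy–Schwarz, $\mathsf EY_i^2=O(n^2s_i^2\log^6n)$.

The variable $Y_i$ depends only on scores of pairs that touch $c_i$. Each score therefore affects at most two of the $Y_i$. In an orthonormal product basis, each nonconstant basis function thus occurs in at most two of them, and

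$$\operatorname{Var}Y\le2\sum_i\operatorname{Var}Y_i=O(n^{7/2+\varepsilon}\log^6n)=o(n^4).$$

Together with (1), this gives $Y/A\le O(\mu)+o(1)$ whp.

Condition on scores for which this bound and the estimates in $\mathcal G$ hold. The numbers of negative tests made inside `grow` by the successive probes are then independent. They lie in $[0,n]$ and have mean at most $Y/A$. Their sum over $\tau$ probes has variance $O(\tau n)=o(\tau^2)$, so whp it is at most $(O(\mu)+o(1))\tau$.

The remaining questions are those of the first phase, at most $\tau$ probed pairs, and at most $n$ positive questions. Since $\mu$ is bounded, the total is $(1+O(\mu)+o(1))t$. □

PROOF OF THEOREM 1. Lemma 4 accounts for the term $\Psi(t)$, using no small cluster. If $t<n^{1+\varepsilon}$, every small cluster has $\lambda_i(t)=O(n^{-\varepsilon})$, and we are done.

Otherwise take $\tau$ from Lemma 5. Clusters with $s_i<(n^2/t)^{1/4}$ have $\lambda_i(t)=o(1)$ and can be ignored. Consider any other small cluster. Its size tends to infinity, so whp it contains $A_i=(1+o(1))p\binom{s_i}2$ top pairs. By (1), the conditional probability that all $\tau$ probes miss it is at most

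$$e^{-\tau A_i/A}\le e^{-(1-o(1))\lambda_i(t)}\le e^{-\lambda_i(t)}+o(1).$$

The first probe that lands in $c_i$ is uniform among its top pairs. When $A_i\ge\frac p2\binom{s_i}2$, any given pair is chosen with probability at most $2/\big(p\binom{s_i}2\big)$. Summing over pairs and using Lemma 3(a), the resulting call leaves out more than $\sqrt{s_i}$ members with probability $o(1)$.

By Lemma 5, whp all these probes fit within the stated budget. The expected fraction of the pairs of $c_i$ that are found is therefore at least $1-e^{-\lambda_i(t)}-o(1)$, uniformly in $i$. Summing over clusters proves the theorem. □

### 5.2 Optimality of the Curve

We work in the single-cluster model. Until its first positive answer, a strategy follows a list of pairs computed from the scores. Lemma 2 bounds the expected number of listed pairs inside $K$ by about $\lambda=Lt\pi_2$.

To bound the probability of a hit by $1-e^{-\lambda}$, we must also show that the list cannot make its hits mutually exclusive. This is a real concern: two pairs with low scores between them are unlikely to lie in $K$ together. We show that such effects average out over any long list.

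Put $\rho=s/n$, $w=\lceil\log^2n\rceil$ and $\eta=(\log n)^{-1/4}$. Note that $\rho^2nw=o(1)$. For a record $a$ and a pair $e=\{b,c\}$, let $\ell(a,e)=\ell(\{a,b\})\,\ell(\{a,c\})$ if $a\notin e$, and let $\ell(a,e)=0$ otherwise.

For a nonnegative function $y$ on pairs, write $|y|=\sum_ey(e)$ and

$$y^{a_1,\dots,a_j}(e)=y(e)\prod_{i\le j}\ell(a_i,e).$$

Call a record $a$ *exceptional* for $y$ if

$$\big||y^a|-|y|\big|>\eta|y|+3L^2wn\max_e y(e).$$

**LEMMA 6.** *Under $Q$, whp every nonnegative $y$ has fewer than $2w$ exceptional records.*

PROOF. For a set $A$ of $w$ records, call a pair $e$ *bad* if $\big|\frac1w\sum_{a\in A}\ell(a,e)-1\big|>\eta$. If $e$ is disjoint from $A$, the summands are independent, lie in $[0,L^2]$ and have mean 1. So $e$ is bad with probability at most $2e^{-2\eta^2w/L^4}$. These events are independent for pairwise disjoint pairs outside $A$. The probability that some $A$ has $w$ such bad pairs is at most

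$$\big(2n^3e^{-2\eta^2w/L^4}\big)^w=o(1).$$

Otherwise, for every $A$, the bad pairs are covered by $A$ and the endpoints of a maximal matching of bad pairs outside $A$. There are thus at most $3wn$ bad pairs. For every $y$ it follows that

$$\Big|\frac1w\sum_{a\in A}|y^a|-|y|\Big|\le\eta|y|+3L^2wn\max_e y(e).$$

Hence there cannot be $w$ exceptional records that deviate in the same direction. □

The lemma holds for all $y$ at once, so $y$ may depend on the scores. Call $(a_1,\dots,a_j)$ *typical* for $y$ if no $a_i$ is exceptional for $y^{a_1,\dots,a_{i-1}}$. Suppose that $j$, $\max y$ and $\rho^2|y|$ are all $O(1)$. Then $\rho^2|y^{a_1,\dots,a_j}|=O(1)$ for every sequence, and

$$\rho^2|y^{a_1,\dots,a_j}|=\rho^2|y|+o(1)\quad\text{for typical sequences.} \tag{2}$$

Next we show that atypical sequences are negligible. Let $H$ be a graph on the records with at most $\Lambda\rho^{-2}$ edges and maximum degree at most $\Delta/\rho$, where $\Lambda$ and $\Delta$ are constants. A *route* is a sequence of distinct records built by steps of two kinds:

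- append an $H$-neighbor of an earlier record;
- append two new records that form an edge of $H$.

A route of length $j$ has weight $\rho^j$.

**LEMMA 7.** *For fixed $j$, the routes of length $j$ have total weight $O(1)$. Suppose that each prefix forbids at most $2w$ records from coming next. Then the routes of length $j$ that make a forbidden choice have total weight $o(1)$.*

PROOF. There are at most $2^j$ patterns of steps. Summing over the choices in one step multiplies the weight by at most $j\Delta$ for the first kind and $2\Lambda$ for the second.

Now restrict one step to forbidden choices. For the first kind, the factor becomes at most $2w\rho$. For the second kind, it is at most $2w\Delta\rho$ if the first record is forbidden, and at most $2wn\rho^2$ if the second is. All three bounds are $o(1)$. □

For a set $H$ of pairs, let $H[K]$ be the set of its pairs inside $K$. The next lemma says that failing on $H$ does not raise the rate of success on a further list $B$.

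**LEMMA 8.** *Assume PC and $s\to\infty$. Let $H$ and $B$ be sets of pairs computed from $W$ by deterministic polynomial-size circuits. Suppose that always $|H|\le\Lambda\rho^{-2}$ and $|B|\le\beta$, for a constant $\Lambda$ and a number $\beta\le\Lambda\rho^{-2}$. Then*
$$P\big(H[K]=\emptyset,\ B[K]\ne\emptyset\big)\le L\rho^2\beta\;P\big(H[K]=\emptyset\big)+o(1).$$

PROOF. In Steps 1–3 we also assume that $H$ always has maximum degree at most $\Delta/\rho$, for a constant $\Delta$.

Let $X=|H[K]|$, and let $X_e$ count the edges of $H[K]$ that are disjoint from $e$. Put $y(e)=\ell(e)1(e\in B)$. Define two finite measures on the nonnegative integers:

$$\nu(x)=\mathsf E_P\sum_{e\in B}1(e\subseteq K,\ X_e=x),\qquad \nu'(x)=\mathsf E_P\big[\rho^2|y|\,1(X=x)\big].$$

The probability to be bounded is at most $\nu(0)$, and $\nu'(0)\le L\rho^2\beta\,P(X=0)$. It suffices to prove that $\nu(0)-\nu'(0)\to0$.

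*Step 1: the moments agree.* Fix $r\ge0$. For an $r$-tuple $F\in H^r$ of edges, let $V_F$ be its set of records, listed in order of first appearance. This list is a route, and each route arises from $O(1)$ tuples.

Since $s\to\infty$, we have $\pi_j=(1+o(1))\rho^j$ for fixed $j$. Expanding $X_e^r$ and $X^r$ and applying Lemma 2 gives

$$\sum_xx^r\nu(x)=\mathsf E_Q\sum_{F\in H^r}\rho^{|V_F|}\ell(V_F)\;\rho^2|y^{V_F}|+o(1),$$

$$\sum_xx^r\nu'(x)=\mathsf E_Q\sum_{F\in H^r}\rho^{|V_F|}\ell(V_F)\;\rho^2|y|+o(1).$$

By Lemma 7, both inner sums are $O(1)$ for every $W$. We may therefore restrict to the event of Lemma 6. On that event, the tuples whose lists are not typical for $y$ contribute $o(1)$, again by Lemma 7. For the other tuples, (2) applies. So the two $r$-th moments are bounded and differ by $o(1)$.

*Step 2: a tail bound.* Let $u_j$ be the sum of $\rho^{2j}\ell(V_F)$ over ordered matchings $F$ of $j$ edges of $H$. With $y_H(e)=\ell(e)1(e\in H)$, summing over the last edge gives

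$$u_j=\sum_{F}\rho^{2j-2}\ell(V_F)\;\rho^2|y_H^{V_F}|,$$

where $F$ now ranges over ordered matchings of $j-1$ edges. On the event of Lemma 6, equation (2) and Lemma 7 give $u_j\le L\Lambda u_{j-1}+o(1)$. Thus $u_j\le(L\Lambda)^j+o(1)$.

Similarly, let $u'_j$ be the sum of $\rho^{2j+2}\ell(\{a,b_0,\dots,b_{2j}\})$ over ordered stars of $H$ with center $a$ and leaves $b_0,\dots,b_{2j}$. Then $u'_0\le2L\Lambda$. Let $y_a(e)=\ell(e)\ell(a,e)$ if both records of $e$ are $H$-neighbors of $a$, and $y_a(e)=0$ otherwise. Adding the last two leaves multiplies a term of $u'_{j-1}$ by $2\rho^2|y_a^{b_0,\dots,b_{2j-2}}|$, and $2\rho^2|y_a|\le L^3\Delta^2$.

A star is a route that starts at its center, so the exceptional choices for each leaf are determined by the prefix. Hence (2) and Lemma 7 apply again, and give $u'_j\le2L\Lambda(L^3\Delta^2)^j+o(1)$.

Both $u_j$ and $u'_j$ are $O(1)$ for every $W$, so the same bounds hold for their means under $Q$. By Lemma 2, they hold for the expected numbers of ordered matchings and ordered stars in $H[K]$ under $P$. A graph with no matching of size $j$ and no degree above $2j$ has fewer than $4j^2$ edges. Dividing by the numbers of orderings, we get a constant $C_1$, independent of $j$, such that

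$$\limsup_{n\to\infty}P(X\ge4j^2)\le C_1^j/j!\qquad(j\ge1). \tag{3}$$

*Step 3: the measures agree.* From any subsequence, extract a further one along which $\nu$ and $\nu'$ converge pointwise, to $\nu_\infty$ and $\nu'_\infty$. Each moment converges as well, because the next moment is bounded. By Step 1, the two limits have the same moments, including the same total mass.

Since $\nu'(x)\le L\Lambda\,P(X=x)$, inequality (3) yields $\sum_xe^{\sqrt x}\nu'_\infty(x)<\infty$. In both limits, move half of the mass at $x$ to each of $\pm\sqrt x$. The resulting measures on the real line have equal moments, and one has a finite moment generating function near zero. Such a measure is determined by its moments [1, Theorem 30.1]. Hence $\nu_\infty=\nu'_\infty$, which proves $\nu(0)-\nu'(0)\to0$.

*Step 4: arbitrary degrees.* At most $2\Lambda/(\Delta\rho)$ records have $H$-degree above $\Delta/\rho$. By Lemma 2 for sets of size one, $K$ contains such a record with probability at most $2\Lambda/\Delta+o(1)$. Delete all edges at these records to obtain $H'$. Then $H[K]=\emptyset$ implies $H'[K]=\emptyset$, and

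$$P(H'[K]=\emptyset)\le P(H[K]=\emptyset)+2\Lambda/\Delta+o(1).$$

Apply Steps 1–3 to $H'$, and let $\Delta\to\infty$ after $n\to\infty$. □

**THEOREM 4.** *Assume PC. In the single-cluster model with $2\le s\le n^{1/2-\varepsilon}$, let a polynomial-size circuit read $W$ and list $t=o(n^2)$ pairs. Put $\lambda=Lt\binom s2/\binom n2$. Then some listed pair lies in $K$ with probability at most $(1+o(1))(1-e^{-\lambda})$.*

PROOF. Assume $t\ge1$, and fix the best random string for the circuit. By passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$.

If $\lambda_0=\infty$, there is nothing to prove. If $\lambda_0=0$, Lemma 2 bounds the expected number of listed pairs in $K$ by $(1+o(1))\lambda+O(n^{-3})$. This suffices because $\lambda\ge n^{-2}$.

Otherwise $t=\Theta(\rho^{-2})$, and $t=o(n^2)$ forces $s\to\infty$. Fix an integer $d>\lambda_0$, and cut the list into $d$ blocks of at most $\beta=\lceil t/d\rceil$ pairs. Then $L\rho^2\beta\to\lambda_0/d$. Apply Lemma 8 to each block $B$, with $H$ the union of the earlier blocks. The whole list misses $K$ with probability at least $(1-\lambda_0/d)^d-o(1)$. Let $d\to\infty$. □

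PROOF OF THEOREM 2. Large clusters contribute at most $\Psi(t)$ pairs, and critical clusters at most $\kappa|E^+|$.

Fix a small cluster $c_i$. Condition on the other non-singleton clusters, on all scores that touch them, and on the random string of the strategy. What remains is the single-cluster model on a set $V'$ of $n'=m+s_i$ records. For large $n$ we have $s_i\le(n')^{1/2-\varepsilon/2}$ and $t=o(n'^2)$.

Build the conditioned data into a circuit that simulates the strategy for $t$ questions. It answers "no" to each question inside $V'$ and lists that question. It answers every other question correctly from the built-in data. The simulation agrees with the real run up to the first question inside $c_i$. So the strategy finds a pair of $c_i$ only if the list contains one.

Pad the list to length $t$. By Theorem 4, with $\varepsilon/2$ in place of $\varepsilon$, it contains such a pair with probability at most $1-e^{-\lambda_i(t)}+o(1)$; here we used $n'\ge m$. The error is uniform in $i$ and in the conditioned data. Multiply by $\binom{s_i}2/|E^+|$ and sum over the small clusters. □

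PROOF OF COROLLARY 1. Fix $\delta>0$. For a budget $t'\le t$, let $t''=\lfloor t'/(1+2\delta)\rfloor$. Since $\mu\to0$, Theorem 1 gives $\mathsf E\,\mathtt{recall}(t')\ge\Phi(t'')-o(1)$ for $s_{\mathbf{seed}}$.

Replacing each $x_i$ in the definition of $\Psi(t')$ by $\lfloor x_i/(1+2\delta)\rfloor$ loses at most $(2\delta s_i+1)s_i$ pairs in a large cluster. Passing from $t'$ to $t''$ lowers each term $1-e^{-\lambda_i}$ by at most $O(\delta)+o(1)$. Thus $\Phi(t'')\ge\Phi(t')-O(\delta)-o(1)$.

As $\delta$ is arbitrary, $s_{\mathbf{seed}}$ attains $\Phi(t')-o(1)$. Theorem 2 gives the matching upper bound for every efficient strategy. Both bounds are uniform over $t'\le t$, and summing them gives the claim about $\mathtt{precall}$. □

## 6. CONCLUSION

Under the planted clique conjecture, we determined the optimal recall curve of efficient online ER for constant noise, rare duplicates, subquadratic budgets and cluster sizes away from $\sqrt n$. For small clusters, the scores make growth nearly free, but they speed up discovery only by the factor $L$. In this regime, no efficient preprocessing of the score graph improves on asking random top pairs and following up each success.

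Several cases remain open. When $\mu$ does not vanish, our bounds differ by a constant factor in the number of questions. We do not treat data with $o(n)$ singletons, critical clusters, noise that varies with $n$, or oracle errors. For clusters of bounded size, our results say only that subquadratic budgets give vanishing recall; the curve at quadratic budgets is not determined here.
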